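# A Short Proof That Prioritized Sweeping Converges to the Optimal Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Littman (2008) proved that two planning algorithms converge to the optimal value function of any finite discounted Markov decision process: prioritized sweeping (PS) with positive initial priorities, and generalized prioritized sweeping (GenPS) with exact Bellman errors. This note gives a shorter, self-contained proof of both theorems and of the general criterion behind them. A diameter estimate shows that Bellman backups converge in every order, whether or not some states are starved. If the limit were wrong, the algorithm would eventually have to pick a state whose priority is not the highest. The results are asymptotic, and no rate is claimed.

**Keywords:** prioritized sweeping, asynchronous value iteration, contraction mapping, planning, Markov decision process.

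## 1 Introduction

Prioritized sweeping (PS), due to Moore and Atkeson (1993), computes a value function one state at a time, using a priority queue to decide where the next backup should go. Generalized prioritized sweeping (GenPS) (Andre, Friedman, & Parr, 1998) ranks states by their Bellman errors. Either algorithm may abandon a state forever. The classical theorem of asynchronous dynamic programming (ADP) (Bertsekas & Tsitsiklis, 1989) assumes that this never happens, so it does not apply directly.

Li and Littman (2008) overcame this difficulty, and theirs is the only proof we know that covers both algorithms on all finite discounted problems. They build an auxiliary decision process in which the abandoned states are absorbing, apply the ADP theorem to it, and extract a criterion with two conditions. To check the criterion for PS, they derive a formula for the effect of a backup on the Bellman errors, estimate it from above and below, and follow each abandoned state from its last backup.

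More recent analyses have different scopes. Pham and Dam (2026) treat a variant of PS by arguing that it selects every state infinitely often. Sharifnassab and Sutton (2026) show that a weighted $\ell_1$ Bellman error decreases with each nontrivial backup; see also Frommer and Szyld (2023). Like us, they first obtain a limit and then identify it. Their argument concerns a fixed policy with an ergodic chain and does not cover maximization over actions.

The proof given here needs no auxiliary process, no ADP theorem, no formula for the propagation of errors, and no estimate of errors by PS priorities. It borrows the classical ADP idea that a round of backups gains one factor of the discount. We apply that idea to the *diameter of the remaining trajectory* instead of the distance to a fixed point. An abandoned state contributes nothing to this diameter, so no assumption on the order of backups is needed.

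Section 2 defines the algorithms and explains this choice. Section 3 contains the whole proof. Section 4 notes two uses of the argument in model-based reinforcement learning.

## 2 Preliminaries

Let $M=\langle S,A,T,R,\gamma\rangle$ be a Markov decision process (MDP) with finite state and action sets $S$ and $A$, transition probabilities $T(s'|s,a)$, real rewards $R(s,a)$, and discount factor $\gamma\in[0,1)$. The Bellman operator acts on functions $V:S\to\mathbb R$ by

$$BV(s)=\max_{a\in A}\Big[R(s,a)+\gamma\sum_{s'\in S}T(s'|s,a)V(s')\Big]. \tag{1}$$

Write $\|\cdot\|$ for the maximum norm. Since $|\max_a f(a)-\max_a g(a)|\le\max_a|f(a)-g(a)|$, we have

$$\|BV-BW\|\le\gamma\|V-W\|. \tag{2}$$

The optimal value function $V^*$ is the unique fixed point of $B$ (Puterman, 1994). We use no other fact from the theory of MDPs.

### 2.1 Prioritized-Sweeping Algorithms

A *backup* of state $s_t$ at step $t$ turns $V_t$ into $V_{t+1}$, where

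$$V_{t+1}(s_t)=BV_t(s_t),\qquad V_{t+1}(s)=V_t(s)\quad\text{for } s\ne s_t. \tag{3}$$

The *Bellman error* and the *size of the backup* at step $t$ are

$$E_t=BV_t-V_t,\qquad \Delta_t=\|V_{t+1}-V_t\|=|E_t(s_t)|.$$

We adopt Li and Littman's formulation of the algorithms.

**Algorithm 1.** Start from any values $V_1:S\to\mathbb R$ and priorities $H_1:S\to[0,\infty)$. For $t=1,2,\dots$:

1. Choose a state $s_t$ that maximizes $H_t$, breaking ties arbitrarily.
2. Back up $s_t$ by Eqn. 3.
3. Compute new nonnegative priorities $H_{t+1}$.

GenPS sets $H_{t+1}(s)=|E_{t+1}(s)|$. PS uses the weights $p(s,s')=\max_a T(s'|s,a)\in[0,1]$ and sets

$$H_{t+1}(s)=\begin{cases}\Delta_t\,p(s,s_t), & \text{if } s=s_t,\\ \max\{H_t(s),\ \Delta_t\,p(s,s_t)\}, & \text{if } s\ne s_t.\end{cases} \tag{4}$$

### 2.2 What Shrinks When States Are Starved?

A state is *starved* if it is backed up only finitely often. This can happen even in a successful run.

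**Example 1.** *Take $\gamma>0$, one action, and two absorbing states $x$ and $y$ with rewards $1$ and $0$. Let $V_1=0$ and $H_1>0$. Under PS or GenPS, the priority of $x$ is always positive, while that of $y$ stays at zero once $y$ has been backed up. Hence $y$ is backed up at most once.*

A starved state keeps its final distance from $V^*$ forever. To show that $\|V_t-V^*\|$ tends to zero, one must therefore know that the starved states have the right values, which is the hard part of the theorem. Comparing two late iterates *with each other* avoids the problem, because they agree on every starved state, whether its value is right or wrong.

## 3 Convergence of Prioritized-Sweeping Algorithms

We first prove a lemma that does not mention priorities, and then deduce the two theorems.

### 3.1 A Convergence Lemma for Arbitrary Orders

**Lemma 1.** *For any $V_1$ and any sequence of states $s_1,s_2,\dots$, the iterates of Eqn. 3 converge. In particular, $\Delta_t\to0$.*

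*Proof.* By Eqn. 2, $|V_{t+1}(s_t)-V^*(s_t)|\le\gamma\|V_t-V^*\|$. Thus $\|V_t-V^*\|$ never increases, and the iterates are bounded. The diameters

$$d_k=\sup_{t,u\ge k}\|V_t-V_u\|$$

are therefore finite and nonincreasing. Let $d$ be their limit.

Fix $k$. Since $S$ is finite, there is an $m>k$ such that every state occurring in $s_k,s_{k+1},\dots$ already occurs in $s_k,\dots,s_{m-1}$. Let $t,u\ge m$ and $s\in S$. If $s$ does not occur in this list, then $V_t(s)=V_u(s)$. If it does, then $V_t(s)=BV_i(s)$ and $V_u(s)=BV_j(s)$ for some $i,j\ge k$, so $|V_t(s)-V_u(s)|\le\gamma d_k$ by Eqn. 2. Hence

$$d\le d_m\le\gamma d_k.$$

Letting $k\to\infty$ gives $d\le\gamma d$. So $d=0$, and the sequence is Cauchy. □

Write $V_\infty$ for the limit. By continuity, $E_t\to E_\infty=BV_\infty-V_\infty$. Call a state $s$ *neglected* if $E_\infty(s)\ne0$. If no state is neglected, then $V_\infty=V^*$. On the other hand, since $|E_t(s_t)|=\Delta_t\to0$, a neglected state $s$ satisfies

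$$|E_t(s)|>|E_t(s_t)|,\quad\text{and hence } s\ne s_t,\qquad\text{for all large } t. \tag{5}$$

### 3.2 Convergence of GenPS and PS

**Theorem 1** (Li & Littman, 2008). *Under GenPS, $V_t\to V^*$.*

*Proof.* For $t\ge2$, the state $s_t$ maximizes $|E_t|$. By Eqn. 5, no state is neglected. □

**Theorem 2** (Li & Littman, 2008). *Under PS, if $H_1(s)>0$ for all $s\in S$, then $V_t\to V^*$.*

*Proof.* We first show by induction on $t$ that, for every state $s$,

$$H_t(s)=0\ \Longrightarrow\ E_t(s)=0. \tag{6}$$

This is vacuous for $t=1$. Suppose $H_{t+1}(s)=0$. By Eqn. 4, either $s=s_t$ or $H_t(s)=0$, and in both cases $V_{t+1}(s)=BV_t(s)$. Eqn. 4 also gives $\Delta_t\,p(s,s_t)=0$, so step $t$ changes no value that has a nonzero coefficient in Eqn. 1 at $s$. Thus $BV_{t+1}(s)=BV_t(s)=V_{t+1}(s)$, which proves Eqn. 6.

Now suppose $s$ is neglected, with Eqn. 5 holding for all $t\ge k$. Then $h=H_k(s)$ is positive by Eqn. 6. Since $s$ is never chosen from step $k$ on, its priority stays at least $h$.

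Because $\Delta_t\to0$ and $S$ is finite, there are steps $j>i\ge k$ such that $s_i=s_j$ and $\Delta_t<h$ for all $t\ge i$. Eqn. 4 discards the old priority of $s_j$ at step $i$, so

$$H_j(s_j)\le\max_{i\le t<j}\Delta_t<h\le H_j(s).$$

This contradicts the choice of $s_j$. Hence no state is neglected. □

Both theorems are now proved. Li and Littman's general criterion (their Lemma 2) was not needed, but it also follows at once.

**Corollary 1.** *In any run of Algorithm 1, $E_t(s)\to0$ for every state $s$ that is not starved. Moreover, $V_t\to V^*$ if $H_t(s_t)\to0$ and there is a $C>0$ such that $H_t(s)\ge C|E_t(s)|$ for all starved $s$ and all large $t$.*

*Proof.* By Eqn. 5, only starved states can be neglected, which is the first claim. Under the two conditions, a starved state has $C|E_t(s)|\le H_t(s)\le H_t(s_t)\to0$, so it is not neglected either. □

When no state is starved, the first claim recovers the ADP theorem for Eqn. 3.

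Several of the intermediate facts have precedents. The conclusion of Lemma 1 is implicit in Li and Littman's proof, where it comes from the auxiliary MDP and the ADP theorem. They also observe that a PS priority is bounded by the backup sizes since its last reset, and that a starved state ends with zero priority and zero error. Eqn. 6 is the familiar invariant of worklist algorithms, which says that every equation off the list is satisfied (see, e.g., Apt, 1998). Our contribution is the direct route through these facts.

## 4 Applications to Model-based Reinforcement Learning

The proof uses few properties of the model, and this has two consequences.

- **Replanning after a model update.** Positive initial priorities served only to start the induction for Eqn. 6. Theorem 2 therefore holds as long as $H_1(s)>0$ wherever $E_1(s)\ne0$. Suppose a learner interrupts such a run and revises the rewards or outgoing transitions of a few states. The Bellman errors of all other states are unchanged. The learner may keep its values and priorities, give the revised states positive priority, and resume. Eqn. 6 still holds, so after the last revision PS converges to the optimal value function of the revised model.

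- **Other backup operators.** Lemma 1 and Theorem 1 use nothing about $B$ beyond Eqn. 2, so they hold for every maximum-norm contraction of $\mathbb R^S$. Theorem 2 holds as well, for any weights $p(s,s')\in[0,1]$ that are positive whenever $BV(s)$ depends on $V(s')$. This covers, for example, minimax backups in finite discounted zero-sum stochastic games (Shapley, 1953).

## A A Wrong Limit from a Zero Initial Priority

Li and Littman showed that PS needs some hypothesis on $H_1$. The following variant of their counterexample also shows that the limit in Lemma 1 need not be $V^*$.

In Example 1, change the reward of $y$ to $1$, and take $H_1(x)=1$ and $H_1(y)=0$. Since $p(x,x)=1$ and $p(y,x)=0$, induction gives $s_t=x$, $H_{t+1}(x)=\Delta_t=\gamma^{t-1}>0$, and $H_{t+1}(y)=0$ for every $t$. The iterates converge, but $V_\infty(y)=0$ whereas $V^*(y)=1/(1-\gamma)$. The only step of the proof of Theorem 2 that fails is the base case of Eqn. 6.
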